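# A sharp bound on non-uniqueness for Lipschitz differential inverse quasi-variational inequalities with convex solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study uniqueness for finite dimensional differential inverse quasi-variational inequalities without monotonicity or smallness conditions. We assume that the data and the projections onto the moving set are Lipschitz, that the mapping $h$ in the inequality is bi-Lipschitz, and that the static solution sets are nonempty, convex and of linear growth. The coupling with the state must satisfy a full rank condition, which can be dropped if a constant shift of the coupling is counted among the initial data. We first bound the measure of the initial states with more than one Carathéodory weak solution by the mass of the negative part of the divergence of the associated vector field. The bound can be attained. It gives local uniqueness for almost every initial state, and global uniqueness for almost every initial state when the divergence is locally bounded below. We then show that, outside a set obeying the same bound, the Euler scheme converges, with order one in measure for both the state and the control.

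**Keywords:** Differential inverse quasi-variational inequality, almost everywhere uniqueness, bounded variation, Euler time-stepping scheme.

**2020 MSC:** 49J40, 34A60, 34A12, 65L20.

## 1. Introduction

Inverse variational inequalities describe control problems in which the constraint is placed on the response of a system and the unknown acts as a multiplier (see [17]). If the constraint set depends on the unknown, one obtains the inverse quasi-variational inequality (see [6]). Given $q\in\mathbb R^n$, it asks for $u\in\mathbb R^n$ such that
$$q+F(u)\in K(u),\qquad \langle h(u),\,y-q-F(u)\rangle\ge0,\quad\forall y\in K(u),\tag{1.1}$$
where $h,F:\mathbb R^n\to\mathbb R^n$ and each $K(u)\subset\mathbb R^n$ is nonempty, closed and convex. We write $S(q)$ for the solution set of (1.1).

Pang and Stewart [22] developed the theory of differential equations coupled with variational inequalities, and Li et al. [18] treated the inverse case. Li, Xiao, Huang and Cho [19] then introduced the differential inverse quasi-variational inequality (DIQVI)
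$$\dot x(t)=f(t,x(t))+B(t,x(t))u(t),\qquad u(t)\in S(G(t,x(t))),\qquad x(0)=x_0,\tag{1.2}$$
where $(f,B,G):\Omega=[0,T]\times\mathbb R^m\to\mathbb R^m\times\mathbb R^{m\times n}\times\mathbb R^n$. They proved two existence theorems. In the first, strong monotonicity and a smallness condition make (1.1) uniquely solvable. In the second, the main hypothesis is that the sets $S(q)$ are convex. They also proved subsequential convergence of an Euler scheme, weak in the control, under hypotheses that include a discrete Lipschitz bound on a linear image of the computed controls. This leaves open whether, with convex solution sets, the model determines its trajectory, and how accurately the scheme computes it.

The usual uniqueness theorems for such systems rest on strong monotonicity, on symmetry and positivity, or on passivity [9, 22, 24]. A different approach is the theory of rough vector fields. DiPerna and Lions [14], Ambrosio [2], and Bianchini and Bonicatto [7] proved uniqueness among *families* of trajectories with bounded density; see [3] for recent developments. This does not give uniqueness of the trajectory from almost every point. Caravenna and Crippa [10] proved the latter for $W^{1,p}$ fields with $p>m$ and bounded divergence. Brué et al. [8] extended it to gradients in $L^{m,1}$ and showed that it fails for $p<m$, even for divergence-free fields. Lions and Seeger [20, 21] allowed singular divergence under one-sided Lipschitz or order conditions. For Euler-type schemes, order $1/2$ is known under a one-sided Lipschitz condition (see [13]), and logarithmic rates are known for Sobolev fields [11].

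The field $b(t,x)\in f(t,x)+B(t,x)S(G(t,x))$ need not be Sobolev or one-sided Lipschitz, and its divergence can be a singular measure taking both signs. In this paper, we show that for Lipschitz data the convexity hypothesis, introduced to obtain existence, also controls uniqueness. Under the conditions (A)–(D) of Section 3, which are summarized in the abstract, we prove
$$\big|\{x_0\in E:\ \text{(1.2) has more than one solution on }[0,\tau]\}\big|\le(\operatorname{div}b)^-\big([0,\tau]\times O\big)\le C\tau.\tag{1.3}$$
Here $E$ is a bounded Borel set, and $O$ is a bounded open set containing the trajectories from $\overline E$. The first inequality can be an equality with both sides positive. Outside a set obeying the same bound, the Euler scheme of [19] converges without any hypothesis on its iterates, and its error is of order one in measure. If the sets $S(q)$ are only connected, the first inequality in (1.3) can fail, but the bound $C\tau$ survives.

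The proof has two main steps. First, convexity of $S(q)$ forces the oscillation of the set-valued field over small balls to be accounted for by the derivative $Db$, with the exact constant. Second, this implies that almost every member of a family with bounded density is stable against *all* approximate solutions, with no assumption on the divergence. The first step is related to the $BV$ regularity of inverses of homeomorphisms [12]. In the second, the use of Alberti's theorem [1] with anisotropic neighborhoods is an idea from [2], and thin cylinders around trajectories are used in [7]. In those works both of the compared families have bounded density, whereas our competitor is a single arbitrary curve.

Section 2 collects definitions and known results. Section 3 proves the oscillation estimates, Section 4 the uniqueness theorems, and Section 5 the convergence of the Euler scheme.

## 2. Preliminaries

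We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and Lebesgue measure. The closed ball with center $x$ and radius $r$ is $\mathbb B(x,r)$, and $P_K$ is the metric projection onto $K$.

**Definition 2.1** ([19]). A *Carathéodory weak solution* of (1.2) on $[0,\tau]$ is a pair $(x,u)$, with $x$ absolutely continuous, $x(0)=x_0$ and $u$ integrable, that satisfies the first two relations in (1.2) for almost all $t$. Controls that agree almost everywhere are identified.

**Definition 2.2.** The *oscillation* of a set-valued mapping $\mathbb V$ on $\Omega$ is
$$\omega_r[\mathbb V](t,x)=\operatorname{diam}\mathbb V(t,\mathbb B(x,r)).$$
It is upper semicontinuous if $\mathbb V$ is locally bounded and has closed graph.

In the next three items, $\mathbb F:\Omega\rightrightarrows\mathbb R^m$ has nonempty values, closed graph and linear growth.

**Definition 2.3.** Let $r\ge0$, and let $I\subset[0,T]$ be a compact interval with left endpoint $t_0$. An *$r$-solution* on $I$ is an absolutely continuous curve $Y$ such that
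$$\dot Y(t)\in\operatorname{co}\mathbb F(t,\mathbb B(Y(t),r))+\mathbb B(0,r)\quad\text{for almost all }t\in I.$$
We denote by $\Delta^I_r(x)$ the diameter, in the uniform norm, of the set of $r$-solutions on $I$ with $|Y(t_0)-x|\le r$. For $I=[0,\tau]$ we write $\Delta_r(x)$.

**Definition 2.4.** A *regular family* on $[0,\tau]$ is a finite Borel measure $\nu$ on $C([0,\tau];\mathbb R^m)$, concentrated on a bounded set of $0$-solutions, whose images $\mu_t$ under $X\mapsto X(t)$ satisfy $\mu_t\le c\,dx$ for some constant $c$ and all $t$.

The following is the standard existence and compactness theorem for convex differential inclusions.

**Lemma 2.5** ([5]). *A $0$-solution on $I$ starts from every point. If $r_j\to r$ and $Y_j$ are $r_j$-solutions with bounded initial values, then a subsequence converges uniformly to an $r$-solution. Consequently, $\Delta_r^I$ is upper semicontinuous, and $\Delta^I_r(x)\downarrow\Delta^I_0(x)$ as $r\downarrow0$.*

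**Lemma 2.6** ([15, 3.2.39]). *If $\Sigma\subset\mathbb R^{m+1}$ is a Lipschitz image of a compact subset of $\mathbb R^m$, then $|\Sigma+\mathbb B(0,r)|/(2r)\to\mathcal H^m(\Sigma)$ as $r\to0$.*

**Lemma 2.7** ([1], [4]; see [2] for the dependence on time). *Let $b:\Omega\to\mathbb R^m$ be Borel and locally bounded, with $b_t=b(t,\cdot)$ bounded in $BV_{\rm loc}$ uniformly in $t$. Then its spatial derivative is a measure*
$$Db=A|Db|=\nabla b\,dt\,dx+D^sb,\qquad |A|=1,\qquad |Db|=dt\otimes|Db_t|.$$
*Here $\nabla b(t,\cdot)$ is the approximate differential of $b_t$, the measure $D^sb$ is singular, and $A$ has rank one $|D^sb|$-almost everywhere.*

We also use the area formula and the coarea formula for $BV$ functions [4].

## 3. Oscillation estimates for the DIQVI

We define
$$\mathbb S(t,x)=S(G(t,x)),\qquad \mathbb F(t,x)=f(t,x)+B(t,x)\mathbb S(t,x),\qquad\omega_r=\omega_r[\mathbb F],$$
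and work under the following hypotheses.

**(A)** $f$ and $B$ are locally Lipschitz on $\Omega$, $f$ has linear growth, $B$ is bounded, and $G$ is Lipschitz on $\Omega$.

**(B)** $F$ is Lipschitz, $h$ is a bijection with $h$ and $h^{-1}$ Lipschitz, and there is $k\ge0$ such that
$$|P_{K(u)}z-P_{K(v)}z|\le k|u-v|,\quad\forall u,v,z\in\mathbb R^n.$$

**(C)** There is $\rho>0$ such that, for every $q\in\mathbb R^n$, the set $S(q)$ is nonempty, convex and contained in $\mathbb B(0,\rho(1+|q|))$.

**(D)** $m\ge n$, and there are maps $\widetilde G_t:\mathbb R^m\to\mathbb R^{m-n}$ such that $\Gamma_t=(G(t,\cdot),\widetilde G_t)$ is a bijection of $\mathbb R^m$, with $\Gamma_t$ and $\Gamma_t^{-1}$ Lipschitz uniformly in $t$.

We denote by **(C′)** the condition (C) with "connected" in place of "convex".

The constant $k$ is arbitrary, and every Lipschitz strongly monotone $h$ is admissible in (B). Condition (D) holds, for example, if $G(t,x)=G_0x+g(t)$ and $G_0$ has full row rank. Remark 4.9 treats a general $G$.

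We begin with a parametrization in the spirit of Robinson's normal map [23].

**Lemma 3.1.** *Under (B), there are Lipschitz maps $\Phi^0,U:\mathbb R^n\to\mathbb R^n$ such that $(\Phi^0,U)$ is a bijection of $\mathbb R^n$ onto the graph of $S$, with Lipschitz inverse. In particular, this graph is closed.*

*Proof.* Choose $\gamma>0$ with $\gamma k\operatorname{Lip}(h^{-1})<1$. We have $u\in S(q)$ if and only if $y=q+F(u)$ satisfies $y=P_{K(u)}(y-h(u)/\gamma)$. Hence the relations
$$u\in S(q),\qquad w=q+F(u)-h(u)/\gamma$$
are together equivalent to
$$u=h^{-1}\big(\gamma(P_{K(u)}w-w)\big),\qquad q=P_{K(u)}w-F(u).$$
The right side of the equation for $u$ is a contraction in $u$ and is Lipschitz in $w$. So that equation has a unique solution $U(w)$, which is Lipschitz in $w$. The equation for $q$ then defines $\Phi^0(w)$. ∎

**Lemma 3.2.** *Let $\Phi:\mathbb R^m\to\mathbb R^m$ be Lipschitz, proper and onto, with connected fibers. Let $v:\mathbb R^m\to\mathbb R$ be locally Lipschitz, let $E\subset\mathbb R^m$ be compact, and put $o_r(x)=\operatorname{diam}v(\Phi^{-1}(\mathbb B(x,r)))$.*

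*(i) For $0<r\le1$ we have $\int_Eo_r\le Cr$. The constant depends only on $m$, the radius of a ball containing $\Phi^{-1}(E+\mathbb B(0,1))$, and the Lipschitz constants of $\Phi$ and $v$ on that ball. Almost every fiber of $\Phi$ is a point, and $\varphi=v\circ\Phi^{-1}\in BV_{\rm loc}$.*

*(ii) If the nonempty fibers of $\Psi=(\Phi,v)$ are also connected, then*
$$\limsup_{r\to0}\frac1{2r}\int_Eo_r\le|D\varphi|(E).$$

*Proof.* (i) A proper surjection with connected fibers has connected preimages of balls. Thus $v(\Phi^{-1}(\mathbb B(x,r)))$ is an interval of length $o_r(x)$. With $E_s=\Phi^{-1}(E+\mathbb B(0,s))$, Fubini's theorem gives
$$\int_Eo_r\le\big|\Psi(E_s)+(\mathbb B(0,r)\times\{0\})\big|,\qquad r\le s.\tag{3.1}$$
The set $\Psi(E_1)$ can be covered by $Cr^{-m}$ balls of radius $r$ in $\mathbb R^{m+1}$, so the right side with $s=1$ is at most $Cr$. Applying this to the coordinate functions and letting $r\to0$, we see that almost every fiber is a point. Finally, $|\varphi(x+y)-\varphi(x)|\le o_{|y|}(x)$ gives $\varphi\in BV_{\rm loc}$.

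(ii) Put $N=(\operatorname{cof}D\Phi)\nabla v$. The $m$-dimensional Jacobian of $\Psi_\kappa=(\Phi,v/\kappa)$ is $((\det D\Phi)^2+\kappa^{-2}|N|^2)^{1/2}$. By scaling the last coordinate, the right side of (3.1) is at most $\kappa|\Psi_\kappa(E_s)+\mathbb B(0,r)|$. Lemma 2.6 and the area formula therefore give
$$\limsup_{r\to0}\frac1{2r}\int_Eo_r\le\int_{E_s}\big(\kappa^2(\det D\Phi)^2+|N|^2\big)^{1/2}.$$
Letting $\kappa,s\to0$, we are left to prove that
$$\int_{\Phi^{-1}(E)}|N|\le|D\varphi|(E).\tag{3.2}$$

For almost every $x$, the fiber $\Phi^{-1}(x)$ is one point, at which $\Phi$ is differentiable with nonzero determinant. The sign of that determinant is the Brouwer degree $\sigma$ of the proper map $\Phi$, so it does not depend on $x$.

Let $g\in C_c^\infty(\mathbb R^{m+1};\mathbb R^m)$ and $\hat g(x,z)=\int_{-\infty}^zg(x,z')\,dz'$. The function $\hat g\circ\Psi$ is Lipschitz with compact support, and the rows of $\operatorname{cof}D\Phi$ are divergence free. Hence
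$$\int\langle g\circ\Psi,N\rangle=-\int\big((\operatorname{div}_x\hat g)\circ\Psi\big)\det D\Phi=-\sigma\iint\chi\operatorname{div}_xg\,dx\,dz,$$
where $\chi$ is the indicator of $\{(x,z):z<\varphi(x)\}$. In terms of image measures, this says that $\Psi_\#(N\,dw)=\sigma D_x\chi$.

No cancellation occurs in this image measure. Indeed, the fibers of $\Psi$ are compact, so by the area formula $\mathcal H^m$-almost every fiber is finite. Being connected, it has at most one point. The area formula also shows that $N=0$ almost everywhere on the preimage of an $\mathcal H^m$-null set. Thus $\Psi$ is injective on a Borel set carrying $|N|\,dw$, and so $\Psi_\#(|N|\,dw)=|D_x\chi|$. By the coarea formula,
$$|D_x\chi|(E\times\mathbb R)\le\int|D\mathbf 1_{\{\varphi>z\}}|(E)\,dz=|D\varphi|(E).$$
This proves (3.2). ∎

From now on we fix a Borel selection $\bar u$ of $S$ and put $b=f+B\,\bar u(G)$. Thus $b(t,x)\in\mathbb F(t,x)$ at every point.

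**Theorem 3.3.** *Assume (A), (B), (C′) and (D). Then, for every $R>0$,*
$$\int_{\mathbb B(0,R)}\big(\omega_r+\omega_r[\mathbb S]\big)(t,x)\,dx\le C_Rr,\quad\forall t\in[0,T],\ r\in(0,1].\tag{3.3}$$
*In particular, the Borel set $\mathcal N=\{(t,x):\mathbb S(t,x)\text{ is not a singleton}\}$ is null, and $b$ satisfies the hypotheses of Lemma 2.7. If (C) holds, then for all $\xi\in\mathbb R^m$ and all compact $Q\subset\Omega$,*
$$\limsup_{r\to0}\frac1{2r}\int_Q\omega_r[\langle\xi,\mathbb F\rangle]\le|D\langle\xi,b\rangle|(Q).\tag{3.4}$$

*Proof.* Normalize $\widetilde G_t(0)=0$, and put $\Phi_t(w,w')=\Gamma_t^{-1}(\Phi^0(w),w')$ on $\mathbb R^n\times\mathbb R^{m-n}$. By Lemma 3.1, $(\Phi_t,U)$ is a homeomorphism of $\mathbb R^m$ onto the graph of $\mathbb S(t,\cdot)$. Hence $\Phi_t$ is onto and has connected fibers. Uniformly in $t$, it is Lipschitz and has bounded preimages of bounded sets. Lemma 3.2(i), applied to the components of $U$ and to
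$$v=\langle\xi,\ f(t,\Phi_t)+B(t,\Phi_t)U\rangle,$$
gives (3.3).

A fiber of $(\Phi_t,v)$ is homeomorphic to a set of the form
$$\{u\in\mathbb S(t,x):\langle\xi,f(t,x)+B(t,x)u\rangle=z\},$$
which is convex under (C). So Lemma 3.2(ii) applies to each time slice of $Q$. We integrate in $t$, using (3.3) and the reverse Fatou lemma, and obtain (3.4). ∎

Summing (3.4) over an orthonormal basis gives
$$\limsup_{r\to0}\frac1r\int_Q\omega_r\le2m|Db|(Q).\tag{3.5}$$

**Remark 3.4.** Condition (B) is used only through Lemma 3.1. For the classical variational inequality with a fixed closed convex set $K$ and mapping $q+F$, where $F$ is Lipschitz, that lemma holds with $U(w)=P_Kw$ and $\Phi^0(w)=P_Kw-w-F(P_Kw)$. So the results below also hold, under the remaining hypotheses, for the corresponding differential variational inequalities of [22].

## 4. Uniqueness of Carathéodory weak solutions to the DIQVI

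We first prove that regular families are stable. Up to Theorem 4.4, we assume (A)–(D) and fix a regular family $\nu$ on $[0,\tau]$, normalized so that $\mu_t\le dx$.

Let $I=[t_0,t_0+\ell]\subset[0,\tau]$ with $\ell\le1$. For $\bar x\in\mathbb R^m$ and $a>0$, put
$$Q_i=I\times\mathbb B(\bar x,ia)\quad(i=1,2,3),\qquad Q=Q_3.$$
Let $\mathcal X_Q$ be the set of $0$-solutions with $X(I)\subset\mathbb B(\bar x,a)$. For every Borel function $g\ge0$,
$$\int_{\mathcal X_Q}\int_Ig(t,X(t))\,dt\,d\nu\le\int_{Q_1}g.\tag{4.1}$$
We measure instability in $Q$ by
$$\pi(Q)=\lim_{M\to\infty}\limsup_{r\to0}\ \nu\{X\in\mathcal X_Q:\Delta_r^I(X(t_0))>Mr\}.$$
For every fixed $\delta>0$,
$$\pi(Q)\le\limsup_{r\to0}\ \nu\{X\in\mathcal X_Q:\Delta^I_{\delta r}(X(t_0))>2r\}.\tag{4.2}$$
In the next three lemmas, $C$ depends only on $m$.

**Lemma 4.1.** *We have*
$$\pi(Q)\le C|D^sb|(Q)+C\int_Q\Big(|\nabla b|-\frac1{8m\ell}\Big)^+.$$

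*Proof.* For every $0$-solution $X$,
$$\int_I\omega_r(t,X(t))\,dt\le\frac r2\quad\Longrightarrow\quad\Delta^I_{r/8}(X(t_0))\le2r.\tag{4.3}$$
Indeed, let $Y$ be an $r/8$-solution starting within $r/8$ of $X(t_0)$. As long as $|Y-X|\le7r/8$, we have $|\dot Y-\dot X|\le\omega_r(t,X)+r/8$, and hence $|Y-X|\le3r/4$. So this bound holds on all of $I$.

Let $b_i$ be the $i$th component of $b$, and let $\omega^i_r$ be the oscillation of the $i$th component of $\mathbb F$. At points of approximate differentiability, $\liminf_{r\to0}\omega_r^i/(2r)\ge|\nabla b_i|$. Therefore $\min\{\omega^i_r/(2r),|\nabla b_i|\}\to|\nabla b_i|$ in $L^1(Q)$. Subtracting this from (3.4), we get
$$\limsup_{r\to0}\int_Q\Big(\frac{\omega_r^i}{2r}-|\nabla b_i|\Big)^+\le|D^sb|(Q).$$
Since $\omega_r\le\sum_i\omega_r^i$, it follows that
$$\limsup_{r\to0}\int_Q\Big(\frac{\omega_r}{2r}-\frac1{8\ell}\Big)^+\le m|D^sb|(Q)+m\int_Q\Big(|\nabla b|-\frac1{8m\ell}\Big)^+.$$
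If the hypothesis in (4.3) fails, the integrand on the left has integral at least $1/8$ along $X$. Now apply (4.1) and (4.2). ∎

To treat the singular part, we fix unit vectors $\zeta,\eta$ and put
$$\Theta=\int_Q|A-\zeta\eta^{\top}|\,d|Db|.$$
We choose an orthonormal basis $\xi_1,\dots,\xi_m$ with $\xi_1\in\{\eta,-\eta\}$ and $\langle\xi_i,\zeta\rangle\ge0$ for all $i$. The next lemma says that, if $\Theta$ is small, every $\langle\xi_i,\mathbb F\rangle$ is nearly an increasing function of $\langle\eta,x\rangle$. Its proof needs the exact constant in (3.4).

**Lemma 4.2.** *Let $0<\delta\le1$. There are Borel functions $e_r\ge0$ with*
$$\limsup_{r\to0}\frac1r\int_{Q_1}e_r\le C\delta^{-m-1}\Theta\tag{4.4}$$
*and the following property. If $x',x''\in\mathbb B(x,3r)$ and $\langle\eta,x'-x''\rangle\ge\delta r$, then*
$$\langle\xi_i,v'-v''\rangle\ge-e_r(t,x),\quad\forall v'\in\mathbb F(t,x'),\ v''\in\mathbb F(t,x''),\ 1\le i\le m.\tag{4.5}$$

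*Proof.* Here we write $b_i=\langle\xi_i,b\rangle$, and define
$$d_s(t,x)=\sum_i\Big(\omega_s[\langle\xi_i,\mathbb F\rangle](t,x)-b_i(t,x+s\eta)+b_i(t,x-s\eta)\Big).$$
Each summand is nonnegative. Take a smooth function $\psi(x)$ with values in $[0,1]$, equal to $1$ on $\mathbb B(\bar x,2a)$ and supported in $\mathbb B(\bar x,3a)$. We integrate $\psi d_s/(2s)$ over $Q$. For the oscillations we use (3.4) on the superlevel sets of $\psi$. The difference quotients converge in the sense of distributions. This gives
$$\limsup_{s\to0}\frac1{2s}\int_{Q_2}d_s\le\sum_i\int_Q\psi\,\big(|A^\top\xi_i|-\langle A^\top\xi_i,\eta\rangle\big)\,d|Db|\le2m\Theta.$$
The last inequality holds because the bracket is a $2$-Lipschitz function of $A$ that vanishes at $\zeta\eta^\top$.

Put $s=32r/\delta$ and
$$e_r(t,x)=\frac1{|\mathbb B(0,\delta r/4)|}\int_{\mathbb B(x,4r)}\big(d_s(t,p+s\eta)+d_s(t,p-s\eta)\big)\,dp.$$
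Then (4.4) follows from Fubini's theorem.

Let $p$ lie within $\delta r/4$ of the midpoint of $x'$ and $x''$. Then $|x'-p|^2\le16r^2\le2s\langle\eta,x'-p\rangle$, which means that $x'\in\mathbb B(p+s\eta,s)$. Likewise $x''\in\mathbb B(p-s\eta,s)$. The oscillation of $\langle\xi_i,\mathbb F\rangle$ on the first ball is at least $b_i(t,p+2s\eta)-\langle\xi_i,v'\rangle$. On the second it is at least $\langle\xi_i,v''\rangle-b_i(t,p-2s\eta)$. Hence
$$d_s(t,p+s\eta)\ge b_i(t,p)-\langle\xi_i,v'\rangle,\qquad d_s(t,p-s\eta)\ge\langle\xi_i,v''\rangle-b_i(t,p).$$
Adding these inequalities and averaging over $p$ gives (4.5). ∎

**Lemma 4.3.** *For every $\varepsilon\in(0,1/4]$ there is $C_\varepsilon$, depending only on $m$ and $\varepsilon$, such that*
$$\pi(Q)\le C\varepsilon|Db|(Q)+C_\varepsilon\Theta.$$

*Proof.* We use Lemma 4.2 with $\delta=\varepsilon^{m+2}\le\varepsilon/16$.

(I) *The field oscillates little on thin slabs.* Let $\Pi=\{y:|y|\le3r,\ |\langle\eta,y\rangle|\le3\varepsilon r\}$. Comparing the points of $x+\Pi$ with $x\pm4\varepsilon r\eta$ by (4.5), we obtain
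$$\operatorname{diam}\mathbb F(t,x+\Pi)\le g_r(t,x):=m\,\omega_{4\varepsilon r}(t,x)+2m\,e_r(t,x).\tag{4.6}$$
Call $X\in\mathcal X_Q$ *good* if
$$\int_Ie_r(t,X)\,dt\le\delta r\quad\text{and}\quad\int_Ig_r(t,X)\,dt\le r/4.$$
By (4.1), (4.4), (3.5) and Markov's inequality,
$$\limsup_{r\to0}\ \nu\{X\in\mathcal X_Q:X\text{ is not good}\}\le C\varepsilon|Db|(Q)+C\delta^{-m-2}\Theta.\tag{4.7}$$

(II) *A comparison principle.* Let $X$ be good. Let $Y_1,Y_2$ be $\delta r$-solutions that stay within $2r$ of $X$ on $[t',t'']\subset I$, and put $\alpha=\langle\eta,Y_1-Y_2\rangle$. Inequality (4.5) extends to convex hulls. So at almost every time at which $\alpha\ge3\delta r$,
$$\langle\xi_1,\dot Y_1-\dot Y_2\rangle\ge-\big(e_r(t,X)+2\delta r\big).$$
The bracket has integral at most $3\delta r$. Therefore
$$\begin{aligned}&\text{if }\xi_1=-\eta:&&\alpha(t')\le3\delta r\ \Longrightarrow\ \alpha(t'')\le6\delta r,\\&\text{if }\xi_1=\eta:&&\alpha(t'')\le3\delta r\ \Longrightarrow\ \alpha(t')\le6\delta r.\end{aligned}\tag{4.8}$$

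Suppose now that $X$ is good and $\Delta^I_{\delta r}(X(t_0))>2r$. Then some $\delta r$-solution $Y$ with $|Y(t_0)-X(t_0)|\le\delta r$ does not stay within $r$ of $X$. Let $t_2$ be the first time at which $|Y-X|=r$ or $|\langle\eta,Y-X\rangle|=\varepsilon r$. On $[t_0,t_2]$, (4.6) gives $|Y-X|\le2\delta r+r/4<r$. Hence
$$|\langle\eta,Y(t_2)-X(t_2)\rangle|=\varepsilon r>6\delta r.$$
If $\xi_1=-\eta$, this contradicts (4.8), and the lemma follows from (4.2) and (4.7).

So let $\xi_1=\eta$. We treat the case $\langle\eta,Y(t_2)-X(t_2)\rangle=\varepsilon r$. The other sign is symmetric, with $-H$ in place of the set $H$ below.

(III) *An escaping curve leaves an almost empty gap next to $X$.* Let $t_1$ be the last time before $t_2$ at which $\langle\eta,Y-X\rangle=\varepsilon r/2$, and put
$$H=\{y:|y|\le r,\ 0\le\langle\eta,y\rangle\le\varepsilon r/2\}.$$
Fix $t\in[t_1,t_2]$ and any $0$-solution $Z$ with $Z(t)\in X(t)+H$. Suppose that $t'\in[t_0,t]$ and that
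$$|Z-X|\le2r,\qquad|\langle\eta,Z-X\rangle|\le3\varepsilon r\qquad\text{on }[t',t].$$
Then $|Z(t')-X(t')|\le5r/4$ by (4.6). Applying (4.8) on $[t',t]$ to the pairs $(X,Z)$ and $(Z,Y)$, we also get
$$-6\delta r\le\langle\eta,Z(t')-X(t')\rangle\le\langle\eta,Y(t')-X(t')\rangle+6\delta r<2\varepsilon r.$$
These bounds are strictly better than the assumed ones, so by continuity we may take $t'=t_0$. Thus
$$Z(t_0)-X(t_0)\in\{y:|y|\le2r,\ |\langle\eta,y\rangle|\le7\delta r\}.$$
This set has volume at most $C_0\delta r^m$, with $C_0$ depending only on $m$. Since $\mu_{t_0}\le dx$, we conclude that
$$X(t)\in V_t:=\{x:\mu_t(x+H)\le C_0\delta r^m\},\quad\forall t\in[t_1,t_2].$$
On this interval $\langle\eta,Y-X\rangle$ increases by $\varepsilon r/2$, while $|\dot Y-\dot X|\le\omega_{2r}(t,X)+\delta r$. Hence
$$\int_I\mathbf 1_{V_t}(X(t))\,\omega_{2r}(t,X(t))\,dt\ge\varepsilon r/4.\tag{4.9}$$

(IV) *Few trajectories lie next to such a gap.* The function $(t,x)\mapsto\mu_t(x+H)$ is Borel. Partition $\mathbb R^m$ into congruent cubes $D$ of diameter $\varepsilon r/2$. A nonempty compact subset of $V_t\cap D$ is contained in $x+H$, where $x$ is a point of that subset minimizing $\langle\eta,\cdot\rangle$. By inner regularity, $\mu_t(V_t\cap D)\le C_0\delta r^m$. Also $\sup_D\omega_{2r}(t,\cdot)\le\inf_D\omega_{3r}(t,\cdot)$. Summing over the cubes, we find for small $r$ that
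$$\int_{V_t\cap\mathbb B(\bar x,a)}\omega_{2r}\,d\mu_t\le C\delta\varepsilon^{-m}\int_{\mathbb B(\bar x,2a)}\omega_{3r}\,dx.$$
By (3.5) and Markov's inequality,
$$\limsup_{r\to0}\ \nu\{X\in\mathcal X_Q:\text{(4.9) holds}\}\le C\delta\varepsilon^{-m-1}|Db|(Q)=C\varepsilon|Db|(Q).$$
Together with (4.2) and (4.7), this proves the lemma. ∎

We can now prove the stability theorem. It makes no assumption on $\operatorname{div}b$.

**Theorem 4.4.** *Assume (A)–(D). Every regular family $\nu$ on $[0,\tau]$ satisfies*
$$\lim_{M\to\infty}\limsup_{r\to0}\ \mu_0\{x:\Delta_r(x)>Mr\}=0.\tag{4.10}$$

*Proof.* Let the curves of the family lie in $\mathbb B(0,R)$ and have speed at most $L$. Divide $[0,\tau]$ into $J$ intervals $I_j=[j\ell,(j+1)\ell]$, with $\ell=\tau/J\le1$. Cover $\mathbb B(0,R)$ by the grid cubes of side $\ell$ that meet it. For each $j$ and each center $\bar x$ of such a cube, form the cylinder $Q$ with $I=I_j$ and $a=(\sqrt m+L)\ell$. These cylinders lie in a fixed compact set $\Omega_0$, and their overlap is bounded independently of $\ell$. For each $j$, the corresponding sets $\mathcal X_Q$ cover the family.

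Let $M\ge1$, and suppose that $\Delta^{I_j}_{M^jr}(X(j\ell))\le M^{j+1}r$ for $0\le j<J$. By induction, every $r$-solution starting within $r$ of $X(0)$ stays within $M^Jr$ of $X$. Hence the left side of (4.10) is at most $\sum_Q\pi(Q)$.

Let $\Sigma$ be a Lebesgue null Borel set carrying $D^sb$, and put $A'=A\mathbf 1_\Sigma$. By Lemma 2.7, $A'$ takes its values, $|Db|$-almost everywhere, in the compact set
$$\mathcal R=\{0\}\cup\{\zeta\eta^\top:|\zeta|=|\eta|=1\}.$$
Define $\vartheta(Q)=\min_{A_0\in\mathcal R}\int_Q|A'-A_0|\,d|Db|$. If $A_0=0$ is a minimizer, then $\vartheta(Q)=|D^sb|(Q)$, and we use Lemma 4.1. Otherwise a minimizer has norm one, so $|A-A_0|\le2|A'-A_0|$, and we use Lemma 4.3. Summing over $Q$ and enlarging the constants, we get
$$\sum_Q\pi(Q)\le C\varepsilon|Db|(\Omega_0)+C_\varepsilon\sum_Q\vartheta(Q)+C\int_{\Omega_0}\Big(|\nabla b|-\frac1{8m\ell}\Big)^+.$$

The last term tends to zero with $\ell$, and so does $\sum_Q\vartheta(Q)$. To see this, let $\widetilde A$ be a continuous matrix function on $\Omega_0$. Let $A_1$ be one of its values on $Q$, and let $A_0\in\mathcal R$ be nearest to $A_1$. Then $|A'-A_0|\le2|A'-A_1|$. Uniform continuity and bounded overlap give
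$$\limsup_{\ell\to0}\sum_Q\vartheta(Q)\le C\int_{\Omega_0}|A'-\widetilde A|\,d|Db|,$$
and the right side can be made arbitrarily small. Letting first $\ell\to0$ and then $\varepsilon\to0$ proves (4.10). ∎

Next, we construct regular families by discarding mass where the flow compresses. We use the measure $(\operatorname{div}b+\Lambda)^-=dt\otimes(\operatorname{div}b_t+\Lambda\,dx)^-$.

**Lemma 4.5.** *Assume (A), (B), (C′) and (D). Let $E\subset\mathbb R^m$ be a bounded Borel set, and let $\Lambda\ge0$. Let $O$ be a bounded open set containing all $0$-solutions on $[0,\tau]$ that start in $\overline E$. Then there is a regular family with $\mu_0\le\mathbf 1_E\,dx$, $\mu_t\le e^{\Lambda t}dx$ and*
$$\mu_0(E)\ge|E|-\int_{[0,\tau]\times O}e^{\Lambda t}\,d(\operatorname{div}b+\Lambda)^-.$$

*Proof.* Let $b^r$ be the mollification of $b$ in $x$ by a nonnegative kernel supported in $\mathbb B(0,r)$, and let $X^r(t,x)$ be its flow. The flow lines are $r$-solutions. By Lemma 2.5, for small $r$ those starting in $E$ stay in a fixed compact set $O_1\subset O$. Put
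$$\beta^r=(\operatorname{div}b^r+\Lambda)^-,\qquad w^r(t,x)=\exp\Big(-\int_0^t\beta^r(s,X^r(s,x))\,ds\Big).$$
By Liouville's formula, $\det D_xX^r\ge e^{-\Lambda t}w^r$. So the image of $w^r(t,\cdot)\mathbf 1_E\,dx$ under $X^r(t,\cdot)$ has density at most $e^{\Lambda t}$. For small $r$, it follows that
$$\begin{aligned}\int_E\big(1-w^r(\tau,x)\big)\,dx&=\int_0^\tau\!\!\int_E\beta^r(t,X^r)\,w^r\,dx\,dt\le\int_0^\tau\!\!\int_{O_1}e^{\Lambda t}\beta^r\,dx\,dt\\&\le\int_{[0,\tau]\times O}e^{\Lambda t}\,d(\operatorname{div}b+\Lambda)^-.\end{aligned}$$
Let $\nu^r$ be the image of $w^r(\tau,\cdot)\mathbf 1_E\,dx$ under $x\mapsto X^r(\cdot,x)$. Since $w^r$ is nonincreasing in $t$, the measure $\nu^r$ satisfies the three required inequalities. These measures are carried by one compact set of curves. A weak limit point as $r\to0$ satisfies the same inequalities, and by Lemma 2.5 it is concentrated on $0$-solutions. ∎

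The following is our main result.

**Theorem 4.6.** *Assume (A)–(D). For every $\tau\in(0,T]$ there is a Borel set $W_\tau\subset\mathbb R^m$ with the following properties.*

*(i) For every $x_0\in W_\tau$, the DIQVI (1.2) has exactly one Carathéodory weak solution $(x,u)$ on $[0,\tau]$, and $S(G(t,x(t)))=\{u(t)\}$ for almost all $t$.*

*(ii) For all $E$, $O$ and $\Lambda$ as in Lemma 4.5,*
$$|E\setminus W_\tau|\le\int_{[0,\tau]\times O}e^{\Lambda t}\,d(\operatorname{div}b+\Lambda)^-.\tag{4.11}$$
*In particular, $|E\setminus W_\tau|\le C_E\tau$, and almost every $x_0$ belongs to $W_\tau$ for some $\tau>0$.*

*(iii) For every bounded Borel set $E$,*
$$\lim_{M\to\infty}\limsup_{r\to0}\big|\{x_0\in E\cap W_\tau:\Delta_r(x_0)>Mr\}\big|=0.$$

*Proof.* To each regular family on $[0,\tau]$ associate the set $\{d\mu_0/dx>0\}$. Since Lebesgue measure is $\sigma$-finite, we can choose countably many families such that the union $W_\tau$ of their sets contains every other such set up to a null set.

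Except for a subset of arbitrarily small measure, $E\cap W_\tau$ is covered by finitely many sets on each of which one of the chosen densities has a positive lower bound. Thus (iii) follows from Theorem 4.4.

For $c>0$ and $r<c/M$, we have $\{\Delta_0>c\}\subset\{\Delta_r>Mr\}$. So (iii) implies that $\Delta_0=0$ almost everywhere on $W_\tau$. Moreover, since $\mathcal N$ is null, almost every curve of a regular family satisfies $(t,X(t))\notin\mathcal N$ for almost all $t$. After a null set is removed from $W_\tau$, each $x_0\in W_\tau$ therefore has a single $0$-solution $x$, and this solution avoids $\mathcal N$ at almost all times. Then $(x,\bar u(G(\cdot,x)))$ is a Carathéodory weak solution. The state of any Carathéodory weak solution is a $0$-solution, so (i) follows.

The family of Lemma 4.5 satisfies $\mu_0(E)\le|E\cap W_\tau|$, which gives (4.11). Finally, take $\Lambda=0$ and a set $O$ that works on $[0,T]$. By Theorem 3.3, $|Db_t|(O)$ is bounded in $t$, so $|E\setminus W_\tau|\le C_E\tau$. ∎

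**Corollary 4.7.** *Assume (A)–(D) and one of the following conditions.*

*(a) On each bounded subset of $\Omega$, $\operatorname{div}b$ is bounded below by a constant.*

*(b) $S(q)=S_1(q_1)\times\dots\times S_p(q_p)$ for some splitting of the coordinates into $p\ge1$ blocks, and the corresponding diagonal blocks of $(D_xG)B$ vanish almost everywhere. For $p=1$ this only requires $(D_xG)B=0$.*

*(c) There is a function $\varrho$ with $c^{-1}\le\varrho\le c$ for some $c>0$ and $\partial_t\varrho+\operatorname{div}(\varrho b)=0$ in the sense of distributions.*

*Then $W_T$ has full measure, so (1.2) has a unique solution on $[0,T]$ for almost every $x_0$.*

*Proof.* Under (a), the right side of (4.11) vanishes for large $\Lambda$.

Under (b), choose $\bar u$ block by block, which changes $b$ only on $\mathcal N$. Its mollification $\bar u^r$ has a block diagonal derivative, so $\operatorname{tr}\big(D\bar u^r(G)(D_xG)B\big)=0$. Hence the divergence of $f+B\bar u^r(G)$ is locally bounded, uniformly in $r\le 1$. These fields are locally uniformly bounded and converge to $b$ outside $\mathcal N$. So (a) holds.

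Under (c), repeat the compactness argument of Lemma 4.5 with weight $1$ and with the fields $(\varrho b)^r/\varrho^r$. Their flow lines are $r$-solutions. Their flows transport $\varrho^r$, so the Jacobians are at least $c^{-2}$. We obtain a regular family with $\mu_0=\mathbf 1_E\,dx$, whence $|E\setminus W_T|=0$. ∎

For connected solution sets, a local result remains.

**Theorem 4.8.** *Assume (A), (B), (C′) and (D). Let $E$ be a bounded Borel set and $0<\tau\le\min\{1,T\}$. For all $x_0\in E$ outside a set of measure at most $C_E\tau$, the DIQVI (1.2) has exactly one Carathéodory weak solution on $[0,\tau]$.*

*Proof.* Take $\nu$ from Lemma 4.5 with $\Lambda=0$. Its mass is at least $|E|-C\tau$. The implication (4.3) does not use convexity. With (3.3), it gives $\mu_0\{\Delta_{r/8}>2r\}\le C\tau$ for all $r\le1$, and hence $\mu_0\{\Delta_0>0\}\le C\tau$. Almost every curve of the family avoids $\mathcal N$ at almost all times. As in Theorem 4.6(i), existence and uniqueness hold on a set of $\mu_0$-measure at least $|E|-2C\tau$. Since $\mu_0\le\mathbf 1_E\,dx$, the result follows. ∎

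**Remark 4.9.** Suppose that (D) fails. Replace $G(t,x)$ by $G(t,x)+q$, and regard $q\in\mathbb R^n$ as an additional state with $\dot q=0$. The enlarged system satisfies (D) with $\Gamma_t(x,q)=(G(t,x)+q,x)$, and the matrix $(D_xG)B$ is unchanged. So Theorems 4.6, 4.8 and 5.1 and Corollary 4.7 apply to every Lipschitz $G$, with the pair $(x_0,q)$ in place of $x_0$. Exceptional values of $q$ cannot be avoided, as one sees when $G=0$, $B$ is the identity and $S(0)$ is not a singleton.

In the following remarks, $h$ is the identity and $K\equiv\{0\}$, so that $S(q)=F^{-1}(-q)$.

**Remark 4.10.** Let $F$ be any Lipschitz homeomorphism of $\mathbb R^n$ whose inverse has linear growth. Corollary 4.7(b), with $x=(y,\dot y)$ and $G=y$, shows that $F(\ddot y)+y=0$ has a unique solution on $[0,T]$ for almost all initial data. Here $F^{-1}$ need not be monotone, and it need not belong to $W^{1,1}_{\rm loc}$.

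**Remark 4.11.** The results are sharp in three respects. In each example $G(t,x)=-x$, and we put $\phi(s)=s-P_{[-1,1]}s$.

(1) *Equality can hold in (4.11).* Let $m=n=1$, $T=2$, $F=\phi$, $f=(1-t)x$ and $B=t-1$. Then (1.2) reads $\dot x\in(t-1)\operatorname{Sgn}x$, where $\operatorname{Sgn}0=[-1,1]$. The solution reaches $0$ by time $1$, and then branches, exactly when $|x_0|\le1/2$. These states have measure $1$. This is also the mass of the negative part of $\operatorname{div}b=2(t-1)\,dt\otimes\delta_0$. In particular, (A)–(D) alone do not give global uniqueness almost everywhere.

(2) *Convexity cannot be replaced by connectedness in (4.11).* Let $m=n=2$ and
$$F(u)=\big(\phi(u_1),\ u_2-(1-|u_1|)^+\big),\qquad f=(1+x_2,0),\qquad Bu=(-u_2,0).$$
Every $S(q)$ is a point or an arc. We have $\mathbb F=\{(1,0)\}$ for $x_1\ne0$, and $\mathbb F=[0,1]\times\{0\}$ for $x_1=0$. So $Db=0$, but uniqueness on $[0,\tau]$ fails whenever $-\tau<x_1(0)\le0$. This also shows that the order $\tau$ in Theorem 4.8 is optimal.

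(3) *Continuity of $F$ is not enough.* By [16] and a cutoff, there is a bounded continuous $g$ such that $\dot y=g(t,y)$ has several solutions on every short forward interval, from every point of a nonempty open set. Take the homeomorphism $F(u)=(u_1,u_2,u_3-g(u_1,u_2))$ and the equation $\dot x=(1,u_3-x_3,0)$. Then $\dot x_2=g(x_1,x_2)$, and local uniqueness fails on an open set of initial states.

## 5. Convergence of the Euler scheme for the DIQVI

We consider the scheme of [19, 22] on $[0,\tau]$. Let $l=\tau/J$, $t_i=il$ and $\theta\in[0,1]$. Starting from $x^0=x_0$, it computes
$$\begin{cases}x^{i+1}=x^i+l\big[f(t_{i+1},\theta x^i+(1-\theta)x^{i+1})+B(t_i,x^i)u^{i+1}\big],\\ u^{i+1}\in S(G(t_{i+1},x^{i+1})).\end{cases}\tag{5.1}$$
Let $\hat x^l$ be the piecewise linear interpolant of the $x^i$, and let $\hat u^l=u^{i+1}$ on $(t_i,t_{i+1}]$. A step of (5.1) may have many solutions. For $x_0\in W_\tau$, with solution $(x,u)$, we therefore define
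$$\operatorname{err}_l(x_0)=\sup\big(\|\hat x^l-x\|_{L^\infty(0,\tau)}+\|\hat u^l-u\|_{L^1(0,\tau)}\big),$$
where the supremum is over all sequences satisfying (5.1).

**Theorem 5.1.** *Assume (A)–(D). For all sufficiently small $l$, every step of (5.1) is solvable. Moreover:*

*(i) $\operatorname{err}_l(x_0)\to0$ as $l\to0$, for every $x_0\in W_\tau$.*

*(ii) For every bounded Borel set $E$ and every $\varepsilon>0$, there are $M,l_0>0$ with the following property. For each $l<l_0$,*
$$\operatorname{err}_l(x_0)\le Ml$$
*for all $x_0\in E\cap W_\tau$ outside a set of measure at most $\varepsilon$, which may depend on $l$.*

*Proof.* A step of (5.1) is a fixed point of the mapping
$$y\mapsto x^i+l\big[f(t_{i+1},\theta x^i+(1-\theta)y)+B(t_i,x^i)\mathbb S(t_{i+1},y)\big].$$
This mapping has closed graph and nonempty convex values, which lie within $Cl(1+|x^i|+|y|)$ of $x^i$. If $Cl\le1/2$, it maps a large ball into itself, and Kakutani's theorem applies. The same estimate and the discrete Gronwall inequality show that all iterates from a bounded set $E$ are uniformly bounded, with $|x^{i+1}-x^i|\le C_El$.

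For $t\in(t_i,t_{i+1})$, put
$$\tilde x(t)=\Gamma_t^{-1}\big(G(t_{i+1},x^{i+1}),\ \widetilde G_t(\hat x^l(t))\big).$$
Then $\hat u^l(t)\in\mathbb S(t,\tilde x(t))$. By (A) and (D), there is a constant $C_1$, depending on $E$, such that with $r=C_1l$,
$$|\tilde x-\hat x^l|\le r,\qquad\Big|\frac{d\hat x^l}{dt}-f(t,\tilde x)-B(t,\tilde x)\hat u^l\Big|\le r.$$
So $\hat x^l$ is an $r$-solution, and
$$\operatorname{err}_l(x_0)\le\Delta_r(x_0)+\int_0^\tau\omega_{r+\Delta_r(x_0)}[\mathbb S](t,x(t))\,dt.\tag{5.2}$$

For $x_0\in W_\tau$, we have $\Delta_r(x_0)\to0$ by Lemma 2.5. The integrand in (5.2) is bounded, and it tends to zero whenever $\mathbb S(t,x(t))$ is a singleton. By Theorem 4.6(i), this proves (i).

Now let $\nu$ be one of the families that define $W_\tau$, and let $M\ge1$. By (3.3), for small $r$,
$$\int\!\!\int_0^\tau\omega_{2Mr}[\mathbb S](t,X(t))\,dt\,d\nu\le C_\nu Mr.$$
Hence the inner integral is at most $M^2r$, except on a set of $\nu$-measure at most $C_\nu/M$. By (5.2), we have $\operatorname{err}_l\le(M+M^2)r$ on $E\cap W_\tau$, outside a set of $\mu_0$-measure at most
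$$\mu_0\{\Delta_r>Mr\}+C_\nu/M.$$
By Theorem 4.4, this quantity is arbitrarily small if $M$ is large and then $l$ is small. We pass from finitely many of the measures $\mu_0$ to Lebesgue measure as in the proof of Theorem 4.6(iii). This proves (ii). ∎

**Remark 5.2.** Under any of the conditions of Corollary 4.7, Theorem 5.1 holds on $[0,T]$ with $W_T$ of full measure. The order one cannot be improved, since a piecewise constant function on the grid approximates a nonconstant affine control no better than to order $l$ in $L^1$. Unlike [19, Theorem 4.2], the theorem is restricted to initial states in $W_\tau$ and requires (B)–(D). In return, it needs no bound on the increments of the computed controls, and it gives strong convergence of the whole sequence, however the steps are chosen.
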